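# A Wide Range No-Regret Theorem for Alternatives That Read the Whole Plan

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker faces a sequential decision problem with finitely many states and actions, and draws a complete contingent plan at random. We compare the plan with replacing schemes that may be arbitrary Borel functions of the plan itself, including its future and counterfactual actions. The comparison takes place at stages selected by an activeness function, which depends on the history and the current action. We show that for every distribution over such alternatives there is a strategy that, whatever nature does, is regret free against almost all of them. The active stages may be arbitrarily sparse, and the regret obeys the law of the iterated logarithm. The restriction on activeness cannot be dropped: in every problem without a dominant action, the theorem fails if activeness may depend on one further entry of the plan. The existence proof is not constructive.

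Journal of Economic Literature classification: C72, D81, D83

## 1. Introduction

A no-regret theorem compares the payoffs of a decision maker with those that an alternative would have obtained against the same states of nature. Such theorems can be ordered by what the alternative knows. In Hannan (1957) it knows nothing and plays a constant action. In Foster and Vohra (1999) and Hart and Mas-Colell (2000) it knows the action about to be taken. In Lehrer (2003) it also knows the history, and it may confine the comparison to stages of its own choosing. Lehrer proved that for any distribution over these alternatives, some strategy is regret free against almost all of them.

In all these results most of the strategy stays hidden from the alternative. Suppose, however, that the decision maker hands the task to a program and fixes its random seed. An examiner who holds the program can ask what it will do tomorrow, what it would have done after another history, and which patterns it will never learn. The examiner can then use the answers to build a rival. Does freedom from regret depend on denying the examiner this information?

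There are two reasons to expect that it does. First, the known procedures consult the alternatives and then act. This becomes circular when the alternatives consult the later actions of the procedure. Second, in the closely related problem of testing forecasters, this information is decisive. An ignorant forecaster can pass every Borel test that accepts the truth and sees only the forecasts made along the realized path (Shmaya, 2008). Some tests that see the whole theory cannot be passed in this way (Dekel and Feinberg, 2006; Olszewski and Sandroni, 2009a).

We show that Lehrer's theorem nevertheless remains true when the replacing schemes are arbitrary Borel functions of the realized plan. His activeness functions are retained in full generality, and no lower bound is placed on how often they are active. The regret after $N$ active stages is at most $(1+o(1))\sqrt{2N\ln\ln N}$, which cannot be improved even for ordinary alternatives. In particular, there is a random plan that, at every sequence of states, is almost surely as good as every strategy computable from that very plan.

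We also show where the theorem stops. Keep the Borel schemes, and let the activeness function see one more entry of the plan: tomorrow's action in case a specified state occurs today. Then, unless the problem has a dominant action, three alternatives suffice to defeat every strategy. Thus the whole plan may be used to decide *what* should have been played, but even one additional entry is too much for deciding *when* to compare.

The proof of existence has two parts. The first is a minimax theorem for losses that are merely Borel in the plan. It reduces the problem to a sequence of beliefs about nature, each very close to an earlier one. The second constructs a single plan that is almost optimal under all the beliefs in such a sequence.

Section 2 gives the model, Section 3 gives examples, and Section 4 reviews earlier work. The results are stated in Section 5. Section 6 proves the minimax theorem, Section 7 the existence results, and Section 8 the impossibility result. Section 9 contains final remarks.

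## 2. The Model

The set of states $\Omega$ and the set of actions $A$ are finite, and the payoff function is $u:\Omega\times A\to[0,1]$. At stage $t$ the decision maker chooses $a_t$, nature chooses $\omega_t$, and both choices are then observed. The history of the first $t$ stages is $h_t$, and $\mathcal H$ is the set of all finite histories.

A *word* is a finite sequence of states. We write $|w|$ for the length of $w$, and $v\preceq w$ if $v$ is a prefix of $w$, possibly equal to it.

**Definition.** A *plan* is a function $s$ from words to $A$. The set $S$ of plans carries the product topology. A *strategy* is a Borel probability measure $\sigma$ on $S$.

A *rule of nature* is a function $\tau$ from finite sequences of actions to $\Omega$. The set of rules, with the product topology, is $T$. A plan and a rule determine the play:
$$a_t=s(\omega_1,\dots,\omega_{t-1}),\qquad \omega_t=\tau(a_1,\dots,a_{t-1}).$$
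Nature may therefore react to past actions, but it does not see the plan. A fixed sequence of states is a special rule. By Kuhn's theorem, strategies in our sense generate the same distributions over plays as behavior strategies.

**Definition.** A *reading scheme* is a Borel function $g:S\times\mathcal H\times A\to A$. A *reading activeness function* is a Borel function $I:S\times\mathcal H\times A\to\{0,1\}$. Either is called *ordinary* if it does not depend on its first argument. An *alternative* is a pair $(g,I)$.

The pairs in which both components are ordinary are the alternatives of Lehrer (2003). Along the play of $(s,\tau)$ put $g_t=g(s,h_{t-1},a_t)$ and $I_t=I(s,h_{t-1},a_t)$. The number of active stages and the *regret* are
$$\bar I_n=\sum_{t\le n}I_t,\qquad R_n=\sum_{t\le n}I_t\,[u(\omega_t,g_t)-u(\omega_t,a_t)].$$
The plan $s$ is *as good as* $(g,I)$ at $\tau$ if
$$\bar I_n\to\infty\quad\text{implies}\quad\limsup_n R_n/\bar I_n\le0. \tag{1}$$
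The strategy $\sigma$ is *regret free* against $(g,I)$ at $\tau$ if (1) holds for $\sigma$-almost every $s$. The plan read by the alternative is the same plan that is being played.

**Definition.** A *range* is a standard Borel probability space $(\Theta,\mu)$ together with alternatives $(g_\theta,I_\theta)$ that are jointly Borel in $\theta$ and their other arguments.

## 3. Examples

Below, $w$ is the word observed so far.

**Example 1: editing the past.** Let $e$ be any map from words to words, and let the scheme play $s(e(w))$. If $e$ deletes the first half of $w$, the examiner is asking whether the plan should have forgotten old data. If $e$ appends a guessed continuation to $w$, the examiner is asking whether the plan should have acted earlier. In the second case today's advice depends on later actions, which a standard procedure would compute from still later advice.

**Example 2: finding a blind spot.** In *matching pennies*, $\Omega=A=\{0,1\}$, and the payoff is 1 for guessing the state and 0 otherwise. Fix a countable list of infinite sequences. The scheme finds the first listed sequence on which the plan errs infinitely often, and follows that sequence. If there is none, it changes nothing. This scheme is Borel, but its advice need not be determined by any finite part of the plan.

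**Example 3: using the plan as a subroutine.** Take a program that has oracle access to $s$. If it returns an action for every input $(h,a)$, let the scheme play that action. Otherwise let the scheme change nothing. The set of plans on which the program always returns an action is Borel, so this is a reading scheme. There are countably many programs, and one range can give positive weight to all of them.

## 4. Existing Related Results

### 4.1 Wide Range Regret

The following theorem contains the results of Hannan (1957), Hart and Mas-Colell (2000) and Fudenberg and Levine (1999) on the existence of regret free strategies.

**Theorem (Lehrer, 2003).** *For every range of ordinary alternatives there is a strategy that, at each sequence of states, is regret free against $\mu$-almost every alternative.*

Later work supplied rates and algorithms; see Blum and Mansour (2007), Khot and Ponnuswami (2008), and Lee et al. (2021). Chernov and Vovk (2010) bound the regret in terms of the number of active stages. In these papers the advice of the alternatives at a stage is available, as a function of the current action, before that action is chosen.

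Deviations that read a contingent plan appear in the study of repeated extensive-form games (Dagan et al., 2023; Zhang et al., 2024). There a new plan for a finite game is drawn at each repetition, and the deviation reads that plan. It does not read the learning rule that will produce the later ones.

### 4.2 Testing Forecasters

Sandroni (2003) used the minimax theorem to show that an ignorant forecaster can pass finite-horizon tests that accept the truth. Olszewski and Sandroni (2009b) showed that rejection can be postponed for any prescribed number of periods, even if the test sees the whole theory. For an infinite horizon, the manipulation theorems of Olszewski and Sandroni (2008) and Shmaya (2008) require the test to ignore future forecasts and off-path forecasts, respectively. The counterexamples cited in Section 1 show that some restriction is needed.

A reading scheme satisfies neither restriction. The minimax argument still gives a good strategy for each finite horizon. But a weak limit of these strategies need not be good, because the scheme is not continuous in the plan.

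## 5. A No-Regret Theorem for Reading Schemes

The main result is the following.

**Theorem 1.** *Consider a range with arbitrary reading schemes and ordinary activeness functions. There is a strategy $\sigma$ such that for every rule $\tau$ and $\sigma\otimes\mu$-almost every $(s,\theta)$, if $\bar I_n\to\infty$ then*
$$\limsup_n\frac{R_n}{\sqrt{2\bar I_n\ln\ln\bar I_n}}\le1. \tag{2}$$
*In particular, at every rule of nature $\sigma$ is regret free against $\mu$-almost every alternative.*

**Remark 1.** The constant in (2) cannot be lowered. In matching pennies, consider the ordinary alternative that is always active and reverses the action. Under independent fair states its regret is a simple random walk, whatever the plan. By the law of the iterated logarithm and Fubini's theorem, every strategy has a sequence of states at which (2) almost surely holds with equality.

**Remark 2.** Apply Theorem 1 to the schemes of Example 3, paired with all computable ordinary activeness functions. At every sequence of states, the realized plan is then almost surely as good as every scheme computable from it, along every computable selection of stages. The diagonal argument familiar from Oakes (1985) still defeats each plan at some sequence. But no sequence defeats a set of plans of positive probability.

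Say that a reading activeness function *reads one entry* if there is a state $x$ such that its value depends only on the history, the current action and $s(wx)$, where $w$ is the word observed so far. An action is *dominant* if it is optimal at every state. When such an action exists, playing it always makes every regret nonpositive.

**Theorem 2.** *Suppose that no action is dominant. There are two ordinary alternatives, a reading scheme $g$, an activeness function $I$ that reads one entry, and $c>0$, with the following property. If $\sigma$ is regret free against the two ordinary alternatives at every sequence of states, then at some sequence of states the alternative $(g,I)$ satisfies, $\sigma$-almost surely,*
$$\bar I_n\to\infty\qquad\text{and}\qquad\liminf_n R_n/\bar I_n\ge c.$$

We derive Theorem 1 from a bound that holds at all stages. In it, a reading activeness function may select among the stages at which an ordinary one is active.

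**Theorem 3.** *There is a universal function $B\ge0$, with $B(0)=0$ and $B(N)\sim\sqrt{2N\ln\ln N}$, for which the following holds. Let $(g_\theta,I_\theta)$ be any range. Let $J_\theta\ge I_\theta$ be ordinary activeness functions, Borel in $\theta$, and write $\bar J_n=\sum_{t\le n}J_t$. Let $\psi:\{0,1,\dots\}\to[1,\infty)$ be nondecreasing and unbounded. Then there is a strategy $\sigma$ such that, for every rule $\tau$,*
$$R_n\le B(\bar I_n)+Z\sqrt{\bar I_n\,\psi(\bar J_n)}\qquad\text{for all }n, \tag{3}$$
*where $Z=Z(s,\theta,\tau)\ge0$ has expectation at most 2 under $\sigma\otimes\mu$.*

Theorem 1 is the case $J=I$ and $\psi(N)=\sqrt{\ln\ln(N+16)}$.

**Remark 3.** Fix any function $\varphi(n)\to\infty$, and take $J\equiv1$ and $\psi(n)=o(\ln\ln\varphi(n))$. Then (2) holds even for reading activeness functions, on the event that $\bar I_n\ge\varphi(n)$ for all large $n$. Theorems 1 and 2 therefore differ only in their treatment of activity that is slower than a rate fixed in advance.

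## 6. A Minimax Theorem for Borel Losses

A *belief* is a probability measure on $T$. The set of beliefs is compact in the weak topology. Fix a metric $d$ for that topology.

A *loss* is the limit $\ell$ of a nondecreasing sequence of functions $\ell_n:S\times T\to[0,\infty)$. Each $\ell_n$ is required to be bounded, to be Borel in $s$, and to depend on $\tau$ only through its values at sequences of fewer than $n$ actions. We write $\ell(s,P)$ and $\ell(\sigma,\tau)$ for the integrals with respect to a belief $P$ and a strategy $\sigma$.

**Definition.** A *gauge* $\varepsilon$ assigns a positive number to each finite nonempty sequence of beliefs. A sequence $P_0,P_1,\dots$ *obeys* the gauge if, for every $m\ge1$,
$$\min_{j<m}d(P_m,P_j)<\varepsilon(P_0,\dots,P_{m-1}).$$

The usual minimax argument asks for a good reply to each single belief, and it needs some continuity. The next proposition dispenses with continuity. In exchange it asks for a good reply to a sequence of beliefs, which may be required to cluster as tightly as we wish.

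**Proposition 1.** *Let $\ell$ be a loss and $c\ge0$. Suppose that there is a gauge such that, for every sequence $(P_m)$ obeying it, some plan $s$ satisfies $\ell(s,P_m)\le c$ for all $m$. Then some strategy $\sigma$ satisfies $\ell(\sigma,\tau)\le c$ for all $\tau$.*

We use the fact that every nonempty Borel subset of a Polish space is a continuous image of $\mathbb N^{\mathbb N}$ (Kechris, 1995, Section 13). The boxes below are borrowed from the proof of Choquet's capacitability theorem (ibid., Section 30).

**Proof.** Assume that no such $\sigma$ exists, and let $\varepsilon$ be any gauge. We construct a sequence that obeys $\varepsilon$ and has no good reply.

*Step 1: parametrization.* There are only countably many distinct functions $s\mapsto\ell_n(s,\tau)$. Together they form a Borel map from $S$ to $\mathbb R^{\mathbb N}$, whose graph is Borel. Hence there is a continuous map $z\mapsto s_z$ from $\mathbb N^{\mathbb N}$ onto $S$ such that every function $z\mapsto\ell_n(s_z,\tau)$ is continuous.

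For a finite or infinite sequence $\nu$ of natural numbers, define the box
$$C(\nu)=\{z:\ z_i\le\nu_i\text{ for every index }i\text{ of }\nu\}.$$
Call a finite $\nu$ *refuted* if some belief $P$ satisfies $\ell(s_z,P)>c$ for all $z\in C(\nu)$.

*Step 2: every infinite $\nu$ has a refuted prefix.* The set $K=C(\nu)$ is compact. For each $n$, consider the probability measures $\zeta$ on $K$ such that $\int\ell_n(s_z,\tau)\,d\zeta\le c$ for all $\tau$. These form a decreasing sequence of compact sets. A measure belonging to all of them would induce, by monotone convergence, a strategy of the kind we assumed not to exist. So one of the sets, say the $n$-th, is empty.

In the zero-sum game with payoff $\ell_n(s_z,\tau)$ and $z\in K$, nature has in effect finitely many pure strategies, and the payoff is continuous in $z$. The value exceeds $c$. By the minimax theorem there is a belief $P$ with $\ell_n(s_z,P)>c$ on $K$.

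The set $O=\{z:\ell_n(s_z,P)>c\}$ is open and contains $K$. It therefore contains $C(\nu_1,\dots,\nu_k)$ for some $k$. Otherwise we could pick $z^k\in C(\nu_1,\dots,\nu_k)\setminus O$ for every $k$, and a diagonal subsequence would converge to a point of $K\setminus O$. Since $\ell\ge\ell_n$, this prefix is refuted.

*Step 3: a tree of beliefs.* Consider the tree of finite sequences that have no refuted proper prefix. Its leaves are its refuted members. Any other node $\nu$ has all the one-step extensions $\nu i$, $i\in\mathbb N$, as children. By Step 2 the tree has no infinite branch, so we may define beliefs by well-founded recursion. At a leaf, let $P^\nu$ be a belief that refutes $\nu$. At any other node, let $P^\nu$ be the limit of a convergent subsequence of $(P^{\nu i})_{i\in\mathbb N}$.

*Step 4: selection.* Fix integers $0\le j(m)<m$, for $m\ge1$, so that every nonnegative integer occurs infinitely often as $j(m)$. Let $\nu^0$ be the root. Suppose that $\nu^0,\dots,\nu^{m-1}$ have been selected, and write $P_i=P^{\nu^i}$ and $\nu=\nu^{j(m)}$. If $\nu$ is a leaf, put $\nu^m=\nu$. Otherwise put $\nu^m=\nu i$, where $i\ge m$ is chosen so that
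$$d(P^{\nu i},P^\nu)<\varepsilon(P_0,\dots,P_{m-1}).$$
The resulting sequence $(P_m)$ obeys the gauge. Moreover, every selected node that is not a leaf has selected children $\nu i$ with arbitrarily large $i$.

Now take any $z$. It lies in the box of the root. Whenever it lies in the box of a selected node that is not a leaf, it also lies in the box of a selected child of that node. Since there is no infinite branch, $z$ lies in the box of a selected leaf $\nu^m$, and then $\ell(s_z,P_m)>c$. Every plan is of the form $s_z$, so no plan is a good reply to $(P_m)$. ∎

## 7. The Proof of the No-Regret Theorem

Fix the data of Theorem 3. We first find a gauge under which one plan is almost optimal, stage by stage, for every belief in the sequence. We then show that no alternative gains much against such a plan, however much it knows about it.

### 7.1 The Error of a Plan

For a finite measure $P$ on $T$ and a plan $s$, let $P_s$ be the induced measure on sequences of states. Write $P_s(w)$ for the mass of the sequences that begin with $w$. When this mass is positive, $P_s(\cdot|w)\in\Delta(\Omega)$ is the conditional distribution of the next state. Both objects depend only on the values of $s$ at *proper* prefixes of $w$.

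For $y\in\Delta(\Omega)$ and $a\in A$ let
$$\Gamma(y,a)=\max_{b\in A}\sum_\omega y(\omega)[u(\omega,b)-u(\omega,a)].$$
This function takes values in $[0,1]$ and is convex in $y$. It also satisfies $|\Gamma(y,a)-\Gamma(y',a)|\le\|y-y'\|_1$.

If $|w|=n-1$, then $s$ and $w$ determine $J_n$ and $\bar J_n$ for every $\theta$. Put
$$\alpha_s(w)=\int\frac{J_n}{\psi(\bar J_n)}\,d\mu\in[0,1].$$
We need two properties of these weights.

**(A1)** The weight $\alpha_s(w)$ depends only on the values of $s$ at prefixes of $w$. This holds because the functions $J_\theta$ are ordinary.

**(A2)** For every plan and every sequence of states, $\alpha_s(\omega_1,\dots,\omega_n)\to0$. Indeed, for each $\theta$ either $J_n$ is eventually zero or $\psi(\bar J_n)\to\infty$, so bounded convergence applies.

The *error* of $s$ under the belief $P$ is
$$V(P,s)=\sum_wP_s(w)\,\alpha_s(w)\,\Gamma\big(P_s(\cdot|w),s(w)\big)^2,$$
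where terms with $P_s(w)=0$ are zero. Let $V_{<t}$ and $V_{\ge t}$ be the parts of the sum with $|w|<t$ and $|w|\ge t$. Each term is continuous in $P$, since each $P_s(w)$ is the measure of a clopen set and $\Gamma$ is bounded and continuous. Hence $V_{<t}$ is continuous in $P$. Convexity of $\Gamma^2$ makes $V$ convex in $P$.

The following estimate is a standard form of the merging of opinions (compare Blackwell and Dubins, 1962, and Solomonoff, 1978).

**Lemma 1.** *Let $p,q$ be finite measures on $\Omega^{\mathbb N}$. Put $D(w)=\|p(\cdot|w)-q(\cdot|w)\|_1^2$ if $p(w)q(w)>0$, and $D(w)=0$ otherwise. For every word $v$:*

*(i) $\sum_{w\succeq v}\sqrt{p(w)q(w)}\,D(w)\le8\sqrt{p(v)q(v)}$.*

*(ii) If $p(v)q(v)>0$ and $p(w)/p(v)\le\Lambda\,q(w)/q(v)$ for all $w\succeq v$, then $\sum_{w\succeq v}p(w)D(w)\le8(\sqrt\Lambda-1)\,p(v)$.*

**Proof.** For $y,y'\in\Delta(\Omega)$, the Cauchy–Schwarz inequality gives
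$$\|y-y'\|_1^2\le4\sum_\omega\Big(\sqrt{y(\omega)}-\sqrt{y'(\omega)}\Big)^2=8\Big(1-\sum_\omega\sqrt{y(\omega)y'(\omega)}\Big).$$
Therefore
$$\sqrt{p(w)q(w)}\,D(w)\le8\Big(\sqrt{p(w)q(w)}-\sum_\omega\sqrt{p(w\omega)q(w\omega)}\Big).$$
Summed over $w\succeq v$, the right side telescopes. This proves (i).

For (ii), normalize so that $p(v)=q(v)=1$. Then $\sqrt{p(w)q(w)}\ge p(w)/\sqrt\Lambda$ for $w\succeq v$. The sum of $\sqrt{p(w)q(w)}$ over the extensions of $v$ of a given length is thus at least $1/\sqrt\Lambda$, so the telescoping sum is at most $8(1-1/\sqrt\Lambda)$. Multiplying by $\sqrt\Lambda$ gives the claim. ∎

### 7.2 Adding One Belief

The next lemma is the central step. A plan that serves finitely many beliefs is altered so that it serves a nearby belief as well. The plan is left untouched until the evidence for the new belief is overwhelming. Until then the activeness functions cannot react to the alteration, so the mistakes made while waiting carry little weight.

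**Lemma 2.** *Let $F$ be a finite nonempty set of beliefs, let $s$ be a plan with $V(P,s)<1$ for all $P\in F$, and let $t_0\ge0$. There is an open set $U\supseteq F$ with the following property. For every $P^*\in U$, some plan $s'$ agrees with $s$ on words of length less than $t_0$ and satisfies $V(P,s')<1$ for all $P\in F\cup\{P^*\}$.*

**Proof.** *The constants.* Let $k=|F|$ and let $Q$ be the average of the beliefs in $F$. By convexity, $V(Q,s)<1$. Choose $\kappa>0$ such that $V(P,s)<1-2\kappa$ for all $P\in F$. Then choose $\delta\in(0,1]$, and after it $L\ge1$, such that
$$8(\sqrt{1+\delta}-1)\le\kappa,\qquad 8\sqrt{2k/\delta}\;\frac kL\le\kappa. \tag{4}$$

For $\beta>0$, let $E_{\beta,t}$ be the set of sequences that have a prefix $w$ with $|w|\ge t$ and $\alpha_s(w)>\beta$. By (A2), $Q_s(E_{\beta,t})\to0$ as $t\to\infty$. We can therefore choose $\beta$, and then $t\ge t_0$, such that
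$$2L\,V_{\ge t}(Q,s)+16\sqrt L\,\Big(\beta+\sqrt{Q_s(E_{\beta,t})}\Big)\le\kappa. \tag{5}$$
Let $U=\{P^*:V_{<t}(P^*,s)<1-2\kappa\}$. This set is open and contains $F$. Fix $P^*\in U$.

*The new plan.* A *switch* is a word $v$ that is minimal, in the prefix order, subject to $|v|\ge t$ and $P^*_s(v)>LQ_s(v)$. Distinct switches are incomparable. Summing over switches, we get
$$\sum_vP^*_s(v)\le1,\qquad\sum_vP_s(v)\le k\sum_vQ_s(v)\le\frac kL\quad(P\in F). \tag{6}$$
For each switch $v$ define a finite measure on $T$ by
$$M^v=\frac{P^*}{P^*_s(v)}+\frac\delta k\sum_{P\in F:\ P_s(v)>0}\frac P{P_s(v)}.$$

Let $s'=s$ at every word that has no switch among its prefixes. For $w$ extending a switch $v$, including $w=v$, define $s'(w)$ by induction on length to be a best reply to $M^v_{s'}(\cdot|w)$. If $M^v_{s'}(w)=0$, choose any action. The induction is legitimate because $M^v_{s'}(\cdot|w)$ involves only the values of $s'$ at proper prefixes of $w$.

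*Words that extend a switch.* The plans $s$ and $s'$ agree at the proper prefixes of a switch $v$. Hence $P_{s'}(v)=P_s(v)$ for every belief $P$, and $1\le M^v_{s'}(v)\le1+\delta$. For $w\succeq v$ it follows that
$$\frac{P^*_{s'}(w)}{P^*_{s'}(v)}\le(1+\delta)\frac{M^v_{s'}(w)}{M^v_{s'}(v)},\qquad\frac{P_{s'}(w)}{P_{s'}(v)}\le\frac{2k}\delta\,\frac{M^v_{s'}(w)}{M^v_{s'}(v)},$$
the second inequality holding for those $P\in F$ with $P_s(v)>0$.

Since $s'(w)$ is a best reply to $M^v_{s'}(\cdot|w)$, every $y\in\Delta(\Omega)$ satisfies $\Gamma(y,s'(w))\le\|y-M^v_{s'}(\cdot|w)\|_1$. Apply Lemma 1(ii) at each switch with $q=M^v_{s'}$, and use $\alpha_{s'}\le1$, (6) and (4). The words that extend switches contribute at most $\kappa$ to $V(P,s')$, for each $P\in F\cup\{P^*\}$.

*The other words.* By (A1), the term of any other word is the same for $s'$ as for $s$. So $V(P,s')\le V(P,s)+\kappa<1$ for $P\in F$.

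It remains to treat $P^*$. The words of length less than $t$ contribute less than $1-2\kappa$. Let $W$ be the set of words of length at least $t$ that have no switch among their prefixes. On $W$ we have $P^*_s(w)\le LQ_s(w)$, and hence also $P^*_s(w)\le\sqrt L\sqrt{P^*_s(w)Q_s(w)}$. Let $D$ be as in Lemma 1 for $p=P^*_s$ and $q=Q_s$. For $w\in W$ with $P^*_s(w)>0$,
$$\Gamma\big(P^*_s(\cdot|w),s(w)\big)^2\le2\,\Gamma\big(Q_s(\cdot|w),s(w)\big)^2+2D(w).$$
Thus $W$ contributes at most
$$2L\,V_{\ge t}(Q,s)+2\sqrt L\sum_{|w|\ge t}\sqrt{P^*_s(w)Q_s(w)}\;\alpha_s(w)D(w).$$

In the last sum, the words with $\alpha_s(w)\le\beta$ contribute at most $8\beta$, by Lemma 1(i). Each remaining word extends a word $v$ that is minimal subject to $|v|\ge t$ and $\alpha_s(v)>\beta$. By Lemma 1(i) and Cauchy–Schwarz, these words contribute at most
$$8\sum_v\sqrt{P^*_s(v)Q_s(v)}\le8\sqrt{Q_s(E_{\beta,t})}.$$
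By (5), $W$ contributes at most $\kappa$. Adding the three contributions gives $V(P^*,s')<1$. ∎

**Proposition 2.** *There is a gauge such that, for every sequence $(P_m)$ obeying it, some plan $s$ satisfies $V(P_m,s)\le1$ for all $m$.*

**Proof.** We define the gauge and auxiliary plans together, by induction on the length of the sequence. Given $P_0$, define $s_0(w)$, by induction on $|w|$, to be a best reply to $(P_0)_{s_0}(\cdot|w)$ whenever this is defined. Then $V(P_0,s_0)=0$.

Suppose that $P_0,\dots,P_{m-1}$ have obeyed the gauge so far, and that the plan $s_{m-1}$ attached to them has error less than 1 under each. Apply Lemma 2 to these beliefs and this plan, with $t_0=m$. Choose $\varepsilon(P_0,\dots,P_{m-1})$ so that the balls of this radius around the $P_j$ lie in $U$. For each $P_m$ in one of these balls, let $s_m$ be the plan that the lemma provides. On finite sequences that have already violated the gauge, set $\varepsilon=1$.

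Along a sequence obeying the gauge, $s_m$ and $s_{m-1}$ agree on words of length less than $m$. So the plans converge to a plan $s$. For $m\ge\max(j,n)$ we have $V_{<n}(P_j,s)=V_{<n}(P_j,s_m)<1$. Letting $n\to\infty$ completes the proof. ∎

### 7.3 From Error to Regret

We use the method of mixtures (Robbins, 1970), which Chernov and Vovk (2010) applied to regret. For $j\ge1$ let $\eta_j=6\exp(-j/\ln(j+2))$. Let $\rho_j$ be proportional to $1/(j\ln^2(j+1))$, with $\sum_j\rho_j=1$. For $N\ge1$ let $j(N)$ be the largest $j$ such that $\eta_j^2\ge2\ln\ln(N+15)/N$. The index $j=1$ always qualifies. Define $B(0)=0$ and
$$B(N)=\frac{\eta_{j(N)}N}2+\frac{\ln(1/\rho_{j(N)})}{\eta_{j(N)}}.$$

Since $\eta_{j+1}/\eta_j\to1$, we have $\eta_{j(N)}\sim\sqrt{2\ln\ln N/N}$. Since $\ln(1/\rho_j)\sim\ln j\sim\ln\ln(1/\eta_j)$, we have $\ln(1/\rho_{j(N)})\sim\ln\ln N$. Hence $B(N)\sim\sqrt{2N\ln\ln N}$. Also $1/\eta_{j(N)}\le\sqrt N$.

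Put
$$Z_n(s,\theta,\tau)=\max_{m\le n}\frac{(R_m-B(\bar I_m))^+}{\sqrt{\bar I_m\,\psi(\bar J_m)}},\qquad Z=\lim_nZ_n,$$
with $0/0=0$. Then $Z_n\le\sqrt n$, and the functions $\ell_n(s,\tau)=\int Z_n\,d\mu$ define a loss $\ell$ in the sense of Section 6.

**Lemma 3.** *For every plan $s$ and belief $P$, $\ell(s,P)\le1+\sqrt{V(P,s)}$.*

**Proof.** Fix $\theta$ and draw the states according to $P_s$. Since $s$ is fixed, $a_t$, $g_t$, $I_t$ and $J_t$ are functions of $\omega_1,\dots,\omega_{t-1}$, however the alternative reads the plan. Let
$$\Gamma_t=\Gamma\big(P_s(\cdot|\omega_1,\dots,\omega_{t-1}),a_t\big),\qquad X_n=R_n-\sum_{t\le n}I_t\Gamma_t.$$
Given the past, the increment of $X$ at stage $t$ has nonpositive mean and lies in an interval of length $2I_t$. By Hoeffding's lemma,
$$G_n=\sum_j\rho_j\exp\big(\eta_jX_n-\eta_j^2\bar I_n/2\big)$$
is a supermartingale with $G_0=1$. Let $\xi=\sup_{n\ge0}\ln G_n\ge0$. Ville's inequality gives $P_s(\xi>y)\le e^{-y}$, so $E\xi\le1$. Keeping only the term $j=j(\bar I_n)$ of $G_n$, we obtain
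$$X_n\le B(\bar I_n)+\xi\sqrt{\bar I_n}.$$

Let $Y=\sum_tJ_t\Gamma_t^2/\psi(\bar J_t)$. Since $I_t\le J_t$ and $\psi$ is nondecreasing, Cauchy–Schwarz gives
$$\sum_{t\le n}I_t\Gamma_t\le\Big(\bar I_n\sum_{t\le n}J_t\Gamma_t^2\Big)^{1/2}\le\sqrt{\bar I_n\,\psi(\bar J_n)\,Y}.$$
As $\psi\ge1$, it follows that $Z\le\xi+\sqrt Y$. Finally, $\int EY\,d\mu=V(P,s)$ by the definition of $\alpha_s$. Integrating and applying Jensen's inequality proves the lemma. ∎

**Proof of Theorem 3.** By Proposition 2 and Lemma 3, the hypothesis of Proposition 1 holds with $c=2$. Hence some strategy $\sigma$ has $\ell(\sigma,\tau)\le2$ for every $\tau$. This says that $Z$ has expectation at most 2, and (3) holds by the definition of $Z$. ∎

## 8. The Proof of the Impossibility Theorem

A plan with no ordinary regret must settle on one kind of action while the states are independent draws from a suitable distribution. It must abandon that kind of action during a long run of a certain state. The activeness function will mark the stage just before each change. The scheme will use the whole plan to tell false alarms from changes caused by such a run. Hiding the run far in the future follows the idea behind the test of Olszewski and Sandroni (2009a).

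### 8.1 The Three Alternatives

Choose $\lambda\in\Delta(\Omega)$ with full support under which actions with different payoff vectors have different expected payoffs. Let $a^\circ$ be a best reply to $\lambda$, and let $A^\circ$ be the set of actions with the same payoff vector as $a^\circ$. Since $a^\circ$ is not dominant, there are a state $x$, an action $b$ and $\gamma>0$ such that
$$u(x,b)-u(x,a^\circ)\ge\gamma,\qquad\sum_\omega\lambda(\omega)[u(\omega,a^\circ)-u(\omega,a)]\ge\gamma\quad\text{for all }a\notin A^\circ. \tag{7}$$

The first ordinary alternative plays $a^\circ$ and is active when the current action is outside $A^\circ$. The second plays $b$ and is active when the current action is in $A^\circ$.

To define the third, identify each stage with the word observed before it. Given $s$, call $w$ *safe* if $s(w)\in A^\circ$, and *bold* otherwise. An *eve* is a safe word $w$ for which $wx$ is bold, and in that case $wx$ is its *onset*. Let $I$ be active exactly at eves and onsets. An onset can be recognized from the history and the current action. An eve can be recognized from the current action and $s(wx)$. So $I$ reads one entry.

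Let $N_s(w)$ be the number of eves among the proper prefixes of $w$. Continue $w$ by independent draws from $\lambda$, and let $\pi_s(w)$ be the probability of meeting an eve at $w$ or later. Call $w$ *calm* if
$$\pi_s(w)\le2^{-N_s(w)}.$$
An eve is *surprising* if it has the form $vx^j$, with $v$ calm and $j\ge0$.

The scheme $g$ plays $b$ at a surprising eve and $a^\circ$ at the onset of an eve that is not surprising. Elsewhere it leaves the action unchanged. The function $s\mapsto\pi_s(w)$ is an increasing limit of continuous functions, so $g$ is Borel.

### 8.2 The Sequence of States

Let $\sigma$ be regret free against the two ordinary alternatives at every sequence. We record two consequences.

**(B1)** *For $\sigma$-almost every $s$ and $\lambda^{\mathbb N}$-almost every sequence, all sufficiently long prefixes are safe and calm.*

Indeed, if there were infinitely many bold prefixes, then (7) and the martingale strong law would give average regret at least $\gamma$ in the limit against the first alternative. By Fubini's theorem this has probability zero. Each eve is followed by its onset with probability $\lambda(x)$, so by the conditional Borel–Cantelli lemma there are only finitely many eves. Thus $N_s$ is eventually constant along the sequence, while $\pi_s\to0$ by Lévy's zero-one law. Since $\lambda$ has full support, (B1) remains true conditionally on any initial word.

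**(B2)** *For $\sigma$-almost every $s$ and every word $w$, the word $wx^j$ is bold for all large $j$.*

Otherwise the second alternative would have positive average regret, with positive probability, at some sequence $wxxx\dots$

Now generate a random sequence of states, independent of $s$, in alternating blocks of deterministic positive lengths. In a *free* block the states are independent draws from $\lambda$. In a *forced* block they all equal $x$. Let $v_k$ be the word at the end of the $k$-th free block and $v'_k$ the word at the end of the $k$-th forced block. Let $v'_0$ be empty. By (B1) and (B2), the lengths can be chosen successively so that the following event has probability at least $1-2^{-k}$:
$$v_k\text{ is safe and calm, and }v'_kx^j\text{ is bold for all }j\ge0. \tag{8}$$
Here and below, probabilities refer to the plan and the sequence jointly. Almost surely (8) holds for all large $k$.

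Call the words $v'_{k-1}\preceq w\prec v_k$ the *free words* of round $k$, and the words $v_k\preceq w\prec v'_k$ its *forced words*. The state that follows a free word is drawn from $\lambda$. The state that follows a forced word is $x$.

### 8.3 The Regret

*Forced eves.* When (8) holds, $v_k$ is safe and $v'_k$ is bold, so round $k$ has at least one forced eve. Since $v_k$ is calm, all forced eves of the round are surprising. By (7), each of them adds at least $\gamma$ to the regret, and its onset adds zero.

*Free eves.* We claim that almost surely only finitely many free eves are surprising. Let $H_{k,N}$ be the event that round $k$ has free words $v\preceq w$ such that $v$ is calm, $N_s(v)=N$, and $w$ is an eve. Condition on $s$ and on the first calm free word $v$ of the round with $N_s(v)=N$. The rest of the free block is drawn from $\lambda$, so $H_{k,N}$ has probability at most $2^{-N}$. By the Borel–Cantelli lemma, only finitely many of the events $H_{k,N}$ with $N\ge k/2$ occur.

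Suppose that $k$ is large and that $w=vx^j$, with $v$ calm, is a free eve of round $k$. If $v$ were a proper prefix of $v'_{k-1}$, then $w$ would have the form $v'_{k-1}x^i$ and would be bold by (8). But an eve is safe. So $v$ is a free word of round $k$. All but finitely many rounds contain a forced eve, so $N_s(v)\ge k/2$. Hence some $H_{k,N}$ with $N\ge k/2$ occurs. This can happen for only finitely many $k$, which proves the claim.

*Counting.* Let $e_n$ and $f_n$ be the numbers of free and forced eves in the first $n$ stages. Then $f_n\to\infty$ and $f_n\le\bar I_n\le2(e_n+f_n)$.

By the martingale strong law, the number of onsets of free eves in the first $n$ stages is $\lambda(x)e_n+o(e_n+f_n)$. All but finitely many of these onsets follow eves that are not surprising. All but finitely many are free words, because $v_k$ is safe for large $k$. At a free onset of an eve that is not surprising, the scheme plays $a^\circ$, and by (7) the conditional mean of the regret is at least $\gamma$.

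Apart from these onsets and the forced eves, only finitely many stages have nonzero regret. A second application of the strong law gives
$$R_n\ge\gamma\lambda(x)e_n+\gamma f_n-o(e_n+f_n).$$
Thus, almost surely, $\bar I_n\to\infty$ and $\liminf_nR_n/\bar I_n\ge\gamma\lambda(x)/2$. By Fubini's theorem there is a fixed sequence of states at which this holds for $\sigma$-almost every plan. This proves Theorem 2. ∎

## 9. Final Remarks

### 9.1 Continuous Alternatives

If both $g_\theta$ and $I_\theta$ are continuous in the plan, the argument of Sandroni (2003) and compactness are enough. Define $\ell_n$ as in Section 7.3, but with $\psi\equiv1$. It is then continuous on $S$. The stagewise best reply to a belief $P$ has $\Gamma_t=0$, and so $\ell(s,P)\le1$. The minimax argument in Step 2 of Section 6, with $S$ in place of $K$, now yields a strategy satisfying (2).

The activeness function of Theorem 2 is continuous. So one-entry activeness is harmless when the schemes are continuous, and Borel schemes are harmless when activeness is ordinary. The failure in Theorem 2 comes from combining the two.

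### 9.2 Measurability

Theorem 1 is false for arbitrary functions of the plan. Shmaya (2008) found an analogous failure for tests.

Consider matching pennies. A strategy with an atom is defeated by the scheme that reverses the action, at the sequence on which that atom is always wrong. For a nonatomic $\sigma$, choose a sequence $\omega^\sigma$ recursively so that each guess is correct with probability at most $1/2$. By Fatou's lemma, the plans whose lower frequency of correct guesses at $\omega^\sigma$ is at most $3/4$ form a set $S_\sigma$ of probability at least $1/3$.

There are continuum many pairs $(\sigma,K)$ with $K\subseteq S_\sigma$ compact and $\sigma(K)>0$, and each such $K$ has the cardinality of the continuum. By transfinite recursion, choose distinct plans $s_{\sigma,K}\in K$. Let the scheme follow $\omega^\sigma$ when it reads $s_{\sigma,K}$. At $\omega^\sigma$ this scheme, always active, defeats a set of plans of outer measure at least $1/3$.

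### 9.3 Computation

Lehrer's strategy solves one game of fixed size at each stage. Proposition 1 provides no comparable procedure. We do not know whether there is an efficient one, even for the schemes of Example 1, which make a single query to the plan at each stage.
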